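# Sparse Recovery with Outliers under RIP₁ Alone: Sharp Thresholds and the Number of Correctable Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Zheng recently stated guarantees for sparse recovery by least absolute deviations (LAD) in terms of the restricted 1-isometry property (RIP₁). Their proofs control the corrupted rows through the Gaussian distribution of the matrix. We ask how many adversarial outliers are corrected by *every* matrix with $n\ge4s$ columns whose RIP₁ constant of order $4s$ is at most $\delta$, when the signal is $s$-sparse. There are two sharp thresholds: $3-2\sqrt2\approx0.1716$ for arbitrary decoders, and an explicit constant $\delta_{\rm LAD}\approx0.0662$ for sparsity-constrained LAD. Above each threshold, we construct a matrix on which one outlier prevents recovery. For fixed $\delta$ below it and large $s$, the guaranteed number of outliers has order $s\log(en/s)$. For small $\delta\ge(s/en)^{s/16}$, this number is $\delta^{-2}s\log(en/s)$ up to a factor $O(\log^4(1/\delta))$. In that range, the hard thresholding pursuit of Xu, Li and Zheng attains our lower bound with a suitable quantile and step size.

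## 1 Introduction

### 1.1 Problem Setup

We wish to recover an $s$-sparse signal $\mathbf x_0\in\mathbb R^n$ from
$$\mathbf b=\mathbf A\mathbf x_0+\boldsymbol\eta,\qquad \mathbf A\in\mathbb R^{m\times n},\qquad \|\boldsymbol\eta\|_0\le q. \tag{1.1}$$
The positions and values of the outliers $\boldsymbol\eta$ may depend on $\mathbf A$ and $\mathbf x_0$. A natural estimator is sparsity-constrained LAD:
$$\min_{\mathbf x}\|\mathbf b-\mathbf A\mathbf x\|_1\quad\text{s.t.}\quad\|\mathbf x\|_0\le s. \tag{1.2}$$

Xu, Li and Zheng [17] proposed two algorithms for (1.2), called FHTP₁ and GFHTP₁. Their analysis starts from RIP₁, which says that $\sqrt{\pi/2}\,\|\mathbf A\mathbf x\|_1=(1\pm\delta)\|\mathbf x\|_2$ for sparse $\mathbf x$. Their main results assume an outlier fraction $p<\frac12-\frac{\delta}{1-\delta}$, together with a step size condition. We study how far a guarantee can go if it depends on the matrix only through $\delta$.

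### 1.2 Related Work

Earlier guarantees use more information about the matrix, of one of two kinds.

The first kind is randomness. For Gaussian matrices, Dwork, McSherry and Talwar [8] found that LAD corrects adversarial outliers up to a fraction of about $0.239$. Karmalkar and Price [11] extended this to sparse signals with $O(s\log(n/s))$ rows. Davenport et al. [7] showed that random matrices keep the usual RIP when rows are deleted. In [17], the corresponding step is Lemma A.2, which says that a row submatrix again satisfies RIP₁. Its proof applies to a Gaussian matrix and a set of rows fixed in advance.

The second kind is a hypothesis that already involves the outliers. Li [13] and Adcock et al. [1] use an RIP for the augmented matrix $[\mathbf A\ \ \mathbf I]$. The robustness condition of [11] directly bounds all small row submatrices.

There are also lower bounds on the *total* dimension of almost isometric embeddings into $\ell_1^m$. See Bourgain, Lindenstrauss and Milman [4] for Euclidean space, and [14, 15] for general subspaces. Such bounds do not control outliers. A few rows could carry most of $\|\mathbf A\mathbf x\|_1$ while many light rows offset their errors.

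### 1.3 Motivation and Contributions

The usual $\ell_2$ RIP gives no protection against outliers. Indeed, $\operatorname{diag}(1,\mathbf G)$ has RIP constants no larger than those of $\mathbf G$, and one outlier hides the first coordinate of the signal. RIP₁ behaves differently, but only below a threshold. For RIP₁ of order $4s$ and $n\ge4s$, our contributions are as follows.

- **(a) Two sharp thresholds.** We find the constant at which RIP₁ begins to guarantee outlier correction, both for arbitrary decoders and for (1.2). For large $s$, the guaranteed number jumps there from zero to order $s\log(en/s)$ (Theorem 3.3).
- **(b) The mass of every row submatrix.** For $(s/en)^{s/16}\le\delta\le1/3$, we determine how much of $\|\mathbf A\mathbf x\|_1$ any $N$ rows can carry, up to a factor $O(\log^2(1/\delta))$ (Theorem 3.5). This gives the dependence of the outlier count on small $\delta$ (Corollary 3.6).
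- **(c) A deterministic guarantee for the algorithms of [17].** For small $\delta$ in this range, they correct nearly as many outliers as any decoder can guarantee (Corollary 3.7).

**Table 1.** Comparison of guarantees, with $V=s\log(en/s)$.

| Source | Matrix | Outlier positions | Number of outliers | Decoder |
|---|---|---|---|---|
| [17] | Gaussian | fixed | a fraction of $m$ | FHTP₁, GFHTP₁ |
| [11] | Gaussian | arbitrary | up to about $0.239m$ | convex LAD |
| [1, 13] | RIP of $[\mathbf A\ \ \mathbf I]$ | arbitrary | set by the hypothesis | convex |
| Theorem 3.3(i) | RIP₁, $\delta<3-2\sqrt2$ | arbitrary | $\Theta_\delta(V)$, $s$ large | unrestricted |
| Theorem 3.3(ii) | RIP₁, $\delta<\delta_{\rm LAD}$ | arbitrary | $\Theta_\delta(V)$, $s$ large | (1.2) |
| Corollary 3.7 | RIP₁, $e^{-V/16}\le\delta\le\delta_0$ | arbitrary | $cV/(\delta^2\log^4(1/\delta))$ | FHTP₁, GFHTP₁ |

### 1.4 Organization and Notations

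Section 2 recalls the algorithms, and Section 3 states the results. Section 4 outlines the proofs, Section 5 evaluates the LAD threshold, and Section 6 concludes. Appendices A and B contain the proofs.

Throughout, $n\ge4s$ and
$$V=s\log(en/s),\qquad a=\sqrt{\pi/2},\qquad \mathbf B=a\mathbf A .$$
The set of vectors with at most $k$ nonzero entries is $\Sigma_k$. The matrix $\mathbf B_T$ consists of the rows indexed by $T$. The vector $\mathbf x_U$ equals $\mathbf x$ on $U$ and vanishes elsewhere. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude. We write $G$ for a standard Gaussian variable and $\Phi$ for its distribution function. The letters $c,C,C_0,C_1$ denote positive absolute constants.

## 2 Solving Algorithms

### 2.1 Parameter Description

Let $q$ be an upper bound on the number of outliers. In the notation of [17], we choose the quantile $\tau=1-2q/m$ and the step size coefficient $\mu=a$.

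Explicitly, let $\mathbf r=\mathbf b-\mathbf A\mathbf u$, and let $\theta$ be the $(m-2q)$-th smallest of the numbers $|r_i|$. The truncated residual and the subgradient update are
$$P(\mathbf u)=a\sum_{i:\,|r_i|\le\theta}|r_i|,\qquad F(\mathbf u)=\mathbf u+P(\mathbf u)\,\mathbf B^\top\operatorname{sign}(\mathbf r).$$

### 2.2 The FHTP₁ and GFHTP₁ Algorithms

An outer iteration at level $k$, with $L\ge0$ inner steps, maps $\mathbf x=\mathbf u^0$ to $\mathbf x^+=\mathbf u^{L+1}$ by
$$U=\operatorname{supp}\mathcal H_k(F(\mathbf x)),\qquad \mathbf u^{l+1}=F(\mathbf u^l)_U\quad(0\le l\le L). \tag{2.1}$$
FHTP₁ always uses level $s$. GFHTP₁ uses level $k$ in its $k$-th iteration.

## 3 Our Theoretical Results

### 3.1 Foundational Assumption: RIP₁ Alone

**Definition 3.1** ([6, 17]). The constant $\delta_k(\mathbf A)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|\mathbf x\|_2\le\|\mathbf B\mathbf x\|_1\le(1+\delta)\|\mathbf x\|_2\qquad\text{for all }\mathbf x\in\Sigma_k.$$

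**Definition 3.2.** The matrix $\mathbf A$ *corrects $q$ outliers* if $\mathbf b$ determines $\mathbf x_0$ in (1.1), for all $\mathbf x_0\in\Sigma_s$ and $\|\boldsymbol\eta\|_0\le q$. It *corrects them by LAD* if $\mathbf x_0$ is always the unique solution of (1.2).

For $0<\delta<1$, let $E(n,s,\delta)$ be the largest $q$ such that every matrix with $n$ columns and $\delta_{4s}\le\delta$ corrects $q$ outliers. The number of rows is arbitrary. Define $E_{\rm LAD}(n,s,\delta)$ in the same way for correction by LAD.

Clearly $0\le E_{\rm LAD}\le E$.

### 3.2 Sharp Thresholds for Outlier Correction

The LAD threshold comes from two one-dimensional maximizations. Put
$$W(u)=\frac{\sqrt{1-\Phi(u)^2}-e^{-u^2/2}}{1-e^{-u^2/2}},\qquad w=\max_{u>0}W(u),$$
$$y(u)=w+(1-w)e^{-u^2/2},\qquad R(u)=\sqrt{\Phi(u)^2+y(u)^2},\qquad D=\max_{u\ge0}R(u),$$
and
$$\delta_{\rm LAD}=\frac{D-1}{D+1}\approx0.0662 .$$

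**Theorem 3.3.** *Let $n\ge4s$ and $0<\delta<1$.*

*(i) If $\delta>3-2\sqrt2$, then $E(n,s,\delta)=0$. If $\delta<3-2\sqrt2$, then*
$$E(n,s,\delta)\ge\big\lfloor(1-6\delta+\delta^2)V/200\big\rfloor .$$

*(ii) If $\delta>\delta_{\rm LAD}$, then $E_{\rm LAD}(n,s,\delta)=0$. If $\gamma=\delta_{\rm LAD}-\delta>0$ and $s\ge33\gamma^{-2}$, then*
$$E_{\rm LAD}(n,s,\delta)\ge\big\lfloor\gamma^4V/40000\big\rfloor .$$

*(iii) In all cases, $E(n,s,\delta)\le CV/\delta^2$.*

**Remark 3.4.** Appending zero rows changes neither $\delta_{4s}$ nor the number of outliers corrected. By (iii), RIP₁ alone therefore guarantees no positive outlier *fraction*, however small $\delta$ is. In particular, Theorem 3.2 and Corollary 3.3 of [17] do not extend to all RIP₁ matrices, even with a different algorithm. On the other hand, for fixed $\delta<\delta_{\rm LAD}$ and large $s$, every such matrix with $O(V)$ rows corrects a constant fraction of adversarial outliers by LAD.

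### 3.3 The Number of Outliers for Small Isometry Constants

The largest mass carried by $N$ rows is
$$\beta_N(\mathbf A)=\max\big\{\|\mathbf B_T\mathbf h\|_1:\ |T|\le N,\ \mathbf h\in\Sigma_{2s},\ \|\mathbf h\|_2=1\big\}.$$

**Theorem 3.5.** *Let $n\ge4s$, $e^{-V/16}\le\delta\le1/3$ and $N\ge1$. Every matrix with $\delta_{4s}(\mathbf A)\le\delta$ satisfies*
$$\beta_N(\mathbf A)\le C\,\delta\log^2(1/\delta)\Big(1+\sqrt{N/V}\Big). \tag{3.1}$$
*Conversely, some matrix with $\delta_{4s}(\mathbf A)\le\delta$ satisfies*
$$\beta_N(\mathbf A)\ge c\min\Big\{1,\ \delta\big(1+\sqrt{N/V}\big)\Big\}.$$

**Corollary 3.6.** *There is an absolute constant $\delta_0>0$ such that, for $n\ge4s$ and $e^{-V/16}\le\delta\le\delta_0$,*
$$q_\delta:=\Big\lfloor\frac{cV}{\delta^2\log^4(1/\delta)}\Big\rfloor\le E_{\rm LAD}(n,s,\delta)\le E(n,s,\delta)\le\frac{CV}{\delta^2}.$$

**Corollary 3.7.** *In the setting of Corollary 3.6, let $\delta_{4s}(\mathbf A)\le\delta$, and let (1.1) hold with $1\le q\le q_\delta$. For every $\mathbf x\in\Sigma_s$,*
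$$0.98\,\|\mathbf x-\mathbf x_0\|_2\le P(\mathbf x)\le1.02\,\|\mathbf x-\mathbf x_0\|_2. \tag{3.2}$$
*Moreover, for every $L\ge0$ and every level $k$ with $\|\mathbf x_0\|_0\le k\le s$, the iteration (2.1) satisfies*
$$\|\mathbf x^+-\mathbf x_0\|_2\le\tfrac12\|\mathbf x-\mathbf x_0\|_2.$$

Thus FHTP₁, started in $\Sigma_s$, halves the error in every iteration. GFHTP₁ does so in iterations $\|\mathbf x_0\|_0$ through $s$. By (3.2), the truncated residual used as a stopping criterion in [17] measures the true error to within two percent.

## 4 The Roadmap and Keystone of Our Proofs

### 4.1 The Roadmap and Keystone of the Proof of Theorem 3.3

Suppose that a few rows $T$ carry much of $\|\mathbf B\mathbf h\|_1$. The proof has three steps.

- (a) Find sparse directions on which these rows almost vanish. Adding $t\mathbf h$ to such a direction produces a corner in the $\ell_1$ norm near $t=0$. The Euclidean norm has no corner, and this gives the threshold $3-2\sqrt2$.
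- (b) For LAD, take a Gaussian combination of many such directions. Every other row then becomes Gaussian, which reduces the problem to one variable.
- (c) Solve that problem exactly, and turn its solution into a matrix.

Step (a) uses the volume argument familiar from lower bounds for Gelfand widths [10].

**Proposition 4.1** (Directions on which few rows almost vanish). *Let $\delta_{4s}(\mathbf A)<1$, $\mathbf h\in\Sigma_{2s}$ and $1\le J\le s$, and let $T$ be a set of rows. There are unit vectors $\mathbf v_1,\dots,\mathbf v_J$ such that*
$$\|\mathbf B_T\mathbf v_j\|_1\le\frac{46\,s}{\lfloor s/J\rfloor}\cdot\frac{|T|}{V}\qquad(1\le j\le J).$$
*Their supports are pairwise disjoint, avoid $\operatorname{supp}\mathbf h$, and have total size at most $2s$.*

**Proposition 4.2** (The one-variable problem). *Consider finite sums*
$$f(t)=\beta t+\sum_i\mathbb E|tz_i+\sigma_iG|,\qquad \sigma_i\ge0,\qquad \beta\ge\sum_i|z_i|. \tag{4.1}$$

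*(i) If $|f(t)-\sqrt{1+t^2}|\le\delta\sqrt{1+t^2}$ for all $t\ge0$, then $\delta\ge\delta_{\rm LAD}$.*

*(ii) The function $f_*(t)=\frac t2+w+\mathbb E\big|\frac t2+a(1-w)G\big|$ satisfies*
$$\sqrt{1+t^2}\le f_*(t)\le D\sqrt{1+t^2}\qquad(t\ge0).$$

### 4.2 The Roadmap and Keystone of the Proof of Theorem 3.5

Proposition 4.1 gives nothing once $|T|$ exceeds $V$. To go further, we must show that the rows outside $T$ cannot offset the errors of the rows in $T$.

- (a′) Write an oscillatory average of $\|\mathbf B(\mathbf x-\mathbf x'+t\mathbf h)\|_1$ as a sum of positive semidefinite kernels, one for each row.
- (b′) Use RIP₁ to show that this sum is small for distinct points $\mathbf x,\mathbf x'$ of a large packing.
- (c′) Bound a high moment of the sum from below, using only the rows in $T$. By positivity, the other rows can only increase this moment.

Fix a smooth probability density $\chi$ supported in $[1,2]$. Put $\ell=\log(1/\delta)$ and
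$$\kappa_0(t)=\int\cos(\omega t)\chi(\omega)\,d\omega,\qquad\kappa(t)=\kappa_0(3\ell t).$$
Then $\kappa$ is an even, positive definite Schwartz function with $\kappa(0)=1$. Also, $\kappa(t)\ge\cos1>\frac12$ for $|t|\le1/(6\ell)$.

**Proposition 4.3** (A kernel controlled by RIP₁). *Let $\delta_{4s}(\mathbf A)\le\delta\le1/3$. Let $\mathbf h\in\Sigma_{2s}$ be a unit vector, and put $\mathbf z=\mathbf B\mathbf h$. If $\mathbf y\in\Sigma_{2s}$ is orthogonal to $\mathbf h$ and $1/\sqrt2\le\|\mathbf y\|_2\le2$, then*
$$\Big|\sum_{i:\,z_i\ne0}|z_i|\,\kappa\big((\mathbf B\mathbf y)_i/z_i\big)\Big|\le C_1\delta\ell .$$

This is a quantitative use of the classical fact that a zonoid determines its generating measure [3]. The next proposition adapts the high-moment method of Welch [16] and Alon [2]. It assumes no bound on the rank of $K_0$, which will hold the rows outside $T$.

**Proposition 4.4** (Moments without cancellation). *Let $K_0,\dots,K_N$ be real positive semidefinite kernels on a finite set, and let $\mathbf x,\mathbf x'$ be independent uniform points of that set. For $\alpha>0$, let $X$ count the indices $l\ge1$ with $K_l(\mathbf x,\mathbf x')\ge\alpha$. If $Q$ is a positive integer and $\mathbb EX\ge2Q$, then*
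$$\mathbb E\Big(\sum_{l=0}^NK_l(\mathbf x,\mathbf x')\Big)^{2Q}\ge\Big(\frac{Q\alpha^2\,\mathbb EX}{4}\Big)^Q.$$

## 5 Numerical Values

Table 2 evaluates the functions of Section 3.2 near their maxima. It gives $w\approx0.0888$, $D\approx1.142$ and $\delta_{\rm LAD}\approx0.0662$. The proofs use only the exact definitions and the coarse bounds stated in Appendix A.

**Table 2.** The two maximizations defining $\delta_{\rm LAD}$.

| $u$ | $W(u)$ | $u$ | $R(u)^2$ |
|---|---|---|---|
| 1.95 | 0.0886 | 0.25 | 1.3032 |
| 2.00 | 0.0888 | 0.28 | 1.3036 |
| 2.05 | 0.0884 | 0.30 | 1.3032 |

## 6 Conclusions

RIP₁ alone guarantees a number of correctable outliers that does not grow with the number of rows. For large sparsity, the guarantee begins at $\delta=3-2\sqrt2$ for arbitrary decoders and at $\delta_{\rm LAD}$ for sparsity-constrained LAD. Between these values, the signal remains identifiable under order $s\log(en/s)$ outliers, although one outlier can defeat LAD.

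We have not removed the factor $\log^4(1/\delta)$ from Corollary 3.6, and we do not treat equality at the thresholds. Our guarantee for an efficient algorithm covers only $\delta\le\delta_0$.

## Appendix A. Proof of the Sharp Thresholds

### A.1 Preliminaries

The first lemma is standard; compare [5, 8].

**Lemma A.1.** *(i) If $\|\mathbf B\mathbf h\|_0>2q$ for all nonzero $\mathbf h\in\Sigma_{2s}$, then $\mathbf A$ corrects $q$ outliers.*

*(ii) If $\|\mathbf B_T\mathbf h\|_1<\|\mathbf B_{T^c}\mathbf h\|_1$ for all nonzero $\mathbf h\in\Sigma_{2s}$ and all $|T|\le q$, then $\mathbf A$ corrects $q$ outliers by LAD.*

*Proof.* If two signals explain the same $\mathbf b$, their difference $\mathbf h$ has $\|\mathbf B\mathbf h\|_0\le2q$. This proves (i). For (ii), take $T=\operatorname{supp}\boldsymbol\eta$ and note that
$$\|\boldsymbol\eta+\mathbf A\mathbf h\|_1\ge\|\boldsymbol\eta\|_1-\|\mathbf A_T\mathbf h\|_1+\|\mathbf A_{T^c}\mathbf h\|_1>\|\boldsymbol\eta\|_1. \qquad\square$$

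Given $\mathbf h\in\Sigma_{2s}$, fix $s$ disjoint blocks of coordinates outside $\operatorname{supp}\mathbf h$, each of size $n_0=\lfloor n/s\rfloor-2\ge2$.

**Lemma A.2.** *Any $k\ge1$ of these blocks support a set $\mathcal C\subset\Sigma_k$ of unit vectors with pairwise distances at least $1/\sqrt2$ and $\log|\mathcal C|\ge kV/(8s)$.*

*Proof.* Consider the $(2n_0)^k$ vectors with one entry $\pm k^{-1/2}$ in each block. At most $2^k(2n_0)^{k/4}$ of them differ from a given one in fewer than $k/4$ blocks. Greedy selection therefore gives at least $(2n_0)^{3k/4}2^{-k}\ge(2n_0)^{k/4}$ vectors, any two of which differ in at least $k/4$ blocks. Each such block adds at least $2/k$ to the squared distance. Finally, $(2n_0)^2\ge e(n_0+3)\ge en/s$. ∎

**Lemma A.3.** *Let $\mathbf a_1,\dots,\mathbf a_M$ be independent copies of $\mathbf v+\boldsymbol\Delta\mathbf g$. Here $\mathbf g$ is standard Gaussian, $\|\mathbf v\|_2\le1$, and $\boldsymbol\Delta$ is diagonal with entries in $[0,2]$. Then*
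$$\mathbb E\sup_{\mathbf x\in\Sigma_{4s},\,\|\mathbf x\|_2=1}\Big|\frac1M\sum_{i=1}^M|\langle\mathbf a_i,\mathbf x\rangle|-\mathbb E|\langle\mathbf a_1,\mathbf x\rangle|\Big|\le C_0\sqrt{V/M}.$$

*Proof.* Let $\epsilon_i$ be independent random signs. Symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] bound the left side by
$$\frac4M\,\mathbb E\sup_{\mathbf x}\Big|\Big\langle\sum_i\epsilon_i\mathbf a_i,\mathbf x\Big\rangle\Big|\le\frac4{\sqrt M}\Big(1+2\,\mathbb E\max_{|S|=4s}\|\mathbf g_S\|_2\Big).$$
By Gaussian concentration, the last expectation is at most $\sqrt{4s}+\sqrt{2\log\binom n{4s}}\le C\sqrt V$. ∎

Taking $\mathbf v=0$ and $\boldsymbol\Delta=a\mathbf I$, we obtain for every $M$ a matrix $\mathbf G_M$ with $M$ rows such that
$$\big|\|\mathbf G_M\mathbf x\|_1-\|\mathbf x\|_2\big|\le C_0\sqrt{V/M}\,\|\mathbf x\|_2\qquad(\mathbf x\in\Sigma_{4s}). \tag{A.1}$$

### A.2 Proofs of Propositions 4.1 and 4.2

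*Proof of Proposition 4.1.* Form $J$ disjoint groups of $k=\lfloor s/J\rfloor$ blocks. For one group, take $\mathcal C$ from Lemma A.2. The points $\mathbf B_T\mathbf x$, $\mathbf x\in\mathcal C$, lie in the $\ell_1$ ball of radius $2$ in $\mathbb R^T$.

Choose distinct $\mathbf x,\mathbf x'\in\mathcal C$ that minimize $d=\|\mathbf B_T(\mathbf x-\mathbf x')\|_1$. If $d>0$, comparing volumes gives
$$|\mathcal C|\le(1+4/d)^{|T|}\le e^{4|T|/d}.$$
Thus $d\le32s|T|/(kV)$ in all cases. The vector $(\mathbf x-\mathbf x')/\|\mathbf x-\mathbf x'\|_2$ is $2k$-sparse. It satisfies the required bound because $32\sqrt2<46$. ∎

*Proof of Proposition 4.2.* Put $\Psi(u)=a\,\mathbb E|u+G|$. Direct integration gives
$$\Psi'(u)=a(2\Phi(u)-1),\qquad\Psi''(u)=\Psi(u)-u\Psi'(u)=e^{-u^2/2}. \tag{A.2}$$

**Step 1: the maximum of $W$.** For $0<u\le1$, concavity gives $\Phi(u)\ge\frac12+0.34u$, so $\Phi(u)^2\ge0.68u$. On the same interval, $1-e^{-u^2}\le2u^2/(2+u^2)\le2u/3$. Hence $W\le0$ on $(0,1]$.

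For $u\ge2.7$, we have $W(u)\le\sqrt{1-\Phi(u)^2}<0.084$, whereas $W(2)>0.088$. So $W$ attains its maximum $w>0$ at some $u_2\in(1,2.7)$.

The function $(1-\Phi(u))e^{u^2/2}$ is decreasing. For $u\ge1$, it follows that
$$1-\Phi(u)^2\le2(1-\Phi(u))\le0.53\,e^{-u^2/2}\le\Big(\tfrac16+\tfrac56e^{-u^2/2}\Big)^2,$$
where the last step uses the arithmetic-geometric mean inequality. Therefore $w\le1/6$, and
$$\vartheta:=\frac1{2a(1-w)}<0.48 .$$

**Step 2: the maximum of $R$.** The definition of $w$ gives $R\ge1$ and $R(u_2)=1$. Moreover,
$$(R^2)'(u)=\sqrt{2/\pi}\;e^{-u^2/2}\big(\Phi(u)-u\,y(u)/\vartheta\big).$$
We have $R(0)^2=5/4$, $R'(0)>0$ and $R(\infty)^2=1+w^2<5/4$. So $R$ attains its maximum $D\ge\sqrt5/2$ at some $u_1>0$.

Set $t_j=u_j/\vartheta$. Since $u_1$ and $u_2$ are critical points of $R$,
$$\big(\Phi(u_j),\,y(u_j)\big)=R(u_j)\,\frac{(t_j,1)}{\sqrt{1+t_j^2}}\qquad(j=1,2). \tag{A.3}$$
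Using $\Phi(u)\le\frac12+0.4u$, we deduce that
$$\frac{\sqrt5}2\cdot\frac{t_1}{\sqrt{1+t_1^2}}\le\Phi(u_1)\le\min\{1,\ \tfrac12+0.192\,t_1\}.$$
The left side is concave in $t_1$. It exceeds $\frac12+0.192t_1$ at $t_1=3/4$ and at $t_1=2$, and it exceeds $1$ for $t_1>2$. Hence $t_1<3/4$ and $u_1<0.36$.

Define
$$\lambda=\frac{1-e^{-u_1^2/2}}{1-e^{-u_2^2/2}}\in(0,1).$$
On $[1,2.7]$, the function $1-e^{-u^2/2}$ is concave, and it exceeds $0.36u$ at both endpoints. Therefore $2\lambda u_2\le u_1^2/0.36\le u_1$, that is,
$$t_1\ge2\lambda t_2. \tag{A.4}$$

**Step 3: proof of (ii).** We have $f_*(t)=\frac t2+w+(1-w)\Psi(\vartheta t)$. By (A.2),
$$f_*(t)=t\,\Phi(\vartheta t)+y(\vartheta t),\qquad f_*'(t)=\Phi(\vartheta t).$$
The upper bound follows from the Cauchy–Schwarz inequality.

The ratio $f_*(t)/\sqrt{1+t^2}$ equals $1$ at $t=0$ and tends to $1$ at infinity. At an interior critical point, $\Phi(\vartheta t)=t\,y(\vartheta t)$, so the ratio equals $R(\vartheta t)\ge1$. This proves the lower bound. From (A.3) we also get
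$$f_*(t_1)=D\sqrt{1+t_1^2},\qquad f_*(t_2)=\sqrt{1+t_2^2}. \tag{A.5}$$

**Step 4: an inequality for one row.** Put $\nu=\lambda u_2\Psi'(u_2)-u_1\Psi'(u_1)$ and
$$d(r)=\Psi(ru_1)-(1-\lambda)-\lambda\Psi(ru_2)+\nu r\qquad(r\ge0).$$
By (A.2) and the choice of $\lambda$, we have $d(0)=d(1)=d'(1)=0$. Rolle's theorem gives a zero $r_0\in(0,1)$ of $d''$. The function
$$e^{r^2u_1^2/2}d''(r)=u_1^2-\lambda u_2^2\,e^{-r^2(u_2^2-u_1^2)/2}$$
is increasing. So $d$ is concave on $[0,r_0]$ and convex on $[r_0,\infty)$.

The double zero at $1$ gives $d\ge0$ on $[r_0,\infty)$. Concavity then gives $d\ge0$ on $[0,r_0]$. In particular, $\nu=d'(0)\ge0$.

Let $p_1=t_1-\lambda t_2$ and $p_2=\nu/(a\vartheta)$. Since $0\le\Psi'\le a$ on $[0,\infty)$, (A.4) yields
$$0\le p_2\le\lambda t_2\le p_1 .$$
Now let $\varphi(t)=\mathbb E|tz+\sigma G|=(\sigma/a)\Psi(t|z|/\sigma)$. The inequality $d(r)\ge0$ at $r=|z|/(\sigma\vartheta)$ reads
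$$\varphi(t_1)\ge(1-\lambda)\varphi(0)+\lambda\varphi(t_2)-p_2|z|. \tag{A.6}$$
By continuity, it also holds for $\sigma=0$.

**Step 5: proof of (i).** Let $\alpha=\sum_i|z_i|\le\beta$. Summing (A.6) gives
$$\begin{aligned}f(t_1)&\ge(1-\lambda)f(0)+\lambda f(t_2)+p_1\beta-p_2\alpha\\&\ge(1-\lambda)f(0)+\lambda f(t_2)+\tfrac12(p_1-p_2)(\alpha+\beta).\end{aligned}\tag{A.7}$$
The function $f_*$ has the form (4.1), with $\alpha=\beta=\frac12$ and the pairs $(z,\sigma)=(0,aw)$ and $(\frac12,a(1-w))$. These correspond to $r=0$ and $r=1$, so (A.7) is an equality for $f_*$. By (A.5),
$$D\sqrt{1+t_1^2}=(1-\lambda)+\lambda\sqrt{1+t_2^2}+\tfrac12(p_1-p_2).$$
Under the hypothesis of (i), we have $f(0)\ge1-\delta$, $f(t_2)\ge(1-\delta)\sqrt{1+t_2^2}$, and $\alpha+\beta=\lim_{t\to\infty}f(t)/t\ge1-\delta$. Thus (A.7) gives $f(t_1)\ge(1-\delta)D\sqrt{1+t_1^2}$. It follows that $1+\delta\ge(1-\delta)D$, which is $\delta\ge\delta_{\rm LAD}$. ∎

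### A.3 Proof of Theorem 3.3

**Part (i), below the threshold.** Let $\mathbf h\in\Sigma_{2s}$ be a unit vector, and let $T=\operatorname{supp}(\mathbf B\mathbf h)$. Proposition 4.1 with $J=1$ gives a unit vector $\mathbf v\in\Sigma_{2s}$, orthogonal to $\mathbf h$, with $\|\mathbf B_T\mathbf v\|_1\le46|T|/V$. Then
$$\begin{aligned}\sqrt2(1+\delta)&\ge\tfrac12\big(\|\mathbf B(\mathbf h+\mathbf v)\|_1+\|\mathbf B(\mathbf h-\mathbf v)\|_1\big)\\&=\sum_i\max\{|(\mathbf B\mathbf h)_i|,|(\mathbf B\mathbf v)_i|\}\\&\ge\|\mathbf B_T\mathbf h\|_1+\|\mathbf B_{T^c}\mathbf v\|_1\ \ge\ 2(1-\delta)-46|T|/V.\end{aligned}$$
Hence
$$\frac{46|T|}V\ge\frac{2(1-6\delta+\delta^2)}{2(1-\delta)+\sqrt2(1+\delta)}\ge\frac{1-6\delta+\delta^2}2 .$$
Here $1-6\delta+\delta^2>0$, because $\delta<3-2\sqrt2$. So $|T|>(1-6\delta+\delta^2)V/100$, and Lemma A.1(i) applies.

**Part (i), above the threshold.** Write $\mathbf x=(x_1,\mathbf x')$. Take $\mathbf G_M$, replace its first column by zero, and add the row $\mathbf e_1^\top$. By (A.1), the $\ell_1$ norm of the image of a unit vector in $\Sigma_{4s}$ is within $C_0\sqrt{V/M}$ of
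$$|x_1|+\|\mathbf x'\|_2\in[1,\sqrt2].$$
Multiply the matrix by $2/(1+\sqrt2)$ to obtain $\mathbf B$. Then $\delta_{4s}\le3-2\sqrt2+C_0\sqrt{V/M}$, which is at most $\delta$ for large $M$. The first column has a single nonzero entry. One outlier therefore makes any two multiples of $\mathbf e_1$ indistinguishable.

**Part (ii), below the threshold.** Suppose that $\|\mathbf B_T\mathbf h\|_1\ge\|\mathbf B_{T^c}\mathbf h\|_1$ for a unit vector $\mathbf h\in\Sigma_{2s}$. Apply Proposition 4.1 with $J=\lceil32\gamma^{-2}\rceil\le33\gamma^{-2}\le s$. Let
$$\mathbf v=J^{-1/2}\sum_{j=1}^Jg_j\mathbf v_j,$$
where the $g_j$ are independent standard Gaussians. Then $\mathbf v\in\Sigma_{2s}$ is orthogonal to $\mathbf h$, and
$$\mathbb E\|\mathbf B_T\mathbf v\|_1\le92J^{3/2}|T|/V,\qquad \mathbb E\big|\|\mathbf v\|_2-1\big|\le\mathbb E\big|\|\mathbf v\|_2^2-1\big|\le\sqrt{2/J}.$$
Each entry of $\mathbf B\mathbf v$ is a centered Gaussian. So the function
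$$f(t)=t\|\mathbf B_T\mathbf h\|_1+\mathbb E\|\mathbf B_{T^c}(t\mathbf h+\mathbf v)\|_1$$
has the form (4.1). It differs from $\mathbb E\|\mathbf B(t\mathbf h+\mathbf v)\|_1$ by at most $\mathbb E\|\mathbf B_T\mathbf v\|_1$. RIP₁ now gives, for all $t\ge0$,
$$\big|f(t)-\sqrt{1+t^2}\big|\le\Big(\delta+2\sqrt{2/J}+92J^{3/2}|T|/V\Big)\sqrt{1+t^2}.$$
Since $2\sqrt{2/J}\le\gamma/2$, Proposition 4.2(i) forces $92J^{3/2}|T|/V\ge\gamma/2$. Thus $|T|>\gamma^4V/40000$, and Lemma A.1(ii) applies.

**Part (ii), above the threshold.** Let $\epsilon>0$, and let $\mathbf g_i,\mathbf g_i'$ be independent standard Gaussian vectors in $\mathbb R^{n-1}$. Take the $2M+1$ rows
$$\big(\tfrac12+\epsilon,\ \mathbf 0\big),\qquad\tfrac1M\big(0,\ aw\,\mathbf g_i\big),\qquad\tfrac1M\big(\tfrac12,\ a(1-w)\,\mathbf g_i'\big)\qquad(1\le i\le M).$$
When $\|\mathbf x'\|_2=1$, the expected $\ell_1$ norm of the image of $(t,\mathbf x')$ is $f_*(|t|)+\epsilon|t|$. By Proposition 4.2(ii) and homogeneity, the expected norm lies in $[1,D+\epsilon]$ on unit vectors.

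By Lemma A.3, some realization is within $2C_0\sqrt{V/M}$ of this expectation on all unit vectors of $\Sigma_{4s}$. Multiply it by $2/(1+D)$ to obtain $\mathbf B$. Then $\delta_{4s}\le\delta_{\rm LAD}+\epsilon+2C_0\sqrt{V/M}$, which is at most $\delta$ for small $\epsilon$ and large $M$.

Take $\mathbf x_0=\mathbf e_1$ and the single outlier $\eta_1=\rho A_{11}$, with any $\rho>0$. The LAD losses of $(1+\rho)\mathbf e_1$ and of $\mathbf x_0$ are in the ratio $\frac12:(\frac12+\epsilon)$. So $\mathbf x_0$ does not solve (1.2).

**Part (iii).** Take $\mathbf B=\mathbf G_M$ with $M=\lceil C_0^2V/\delta^2\rceil$, so that $\delta_{4s}\le\delta$. Let $\mathbf b$ equal $\mathbf A\mathbf e_1$ on $\lceil M/2\rceil$ rows and vanish on the others. Both $\mathbf 0$ and $\mathbf e_1$ explain $\mathbf b$ with at most $\lceil M/2\rceil$ outliers. Hence $E(n,s,\delta)<\lceil M/2\rceil$. ∎

## Appendix B. Proof for Small Isometry Constants

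### B.1 Proofs of Propositions 4.3 and 4.4

*Proof of Proposition 4.3.* For $z\ne0$, two integrations by parts give
$$\tfrac12\int|Y+tz|\,\kappa''(t)\,dt=|z|\,\kappa(Y/z).$$
For $z=0$, the integral vanishes. The sum in the proposition therefore equals
$$\tfrac12\int\|\mathbf B(\mathbf y+t\mathbf h)\|_1\,\kappa''(t)\,dt .$$
Let $\rho=\|\mathbf y\|_2$. By RIP₁, replacing the norm by $\sqrt{\rho^2+t^2}$ changes this quantity by at most
$$\frac\delta2\int(2+|t|)\,|\kappa''(t)|\,dt\le C\delta\ell .$$
Integrating by parts again and substituting $t=\rho v$, we find
$$\tfrac12\int\sqrt{\rho^2+t^2}\,\kappa''(t)\,dt=\tfrac12\int\chi(\omega)\int\frac{\cos(3\ell\rho\omega v)}{(1+v^2)^{3/2}}\,dv\,d\omega .$$
For $\zeta>0$, shifting the contour to $\operatorname{Im}v=\frac12$ shows that
$$\Big|\int\frac{e^{\mathrm i\zeta v}\,dv}{(1+v^2)^{3/2}}\Big|\le e^{-\zeta/2}\int\frac{dv}{(3/4+v^2)^{3/2}}=\frac83\,e^{-\zeta/2}.$$
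Here $\zeta=3\ell\rho\omega\ge2\ell$. So the Euclidean term has absolute value at most $\frac43\delta$. ∎

*Proof of Proposition 4.4.* Expand the power by the multinomial theorem. By the Schur product theorem, every monomial is a positive semidefinite kernel, so its expectation is nonnegative.

Keep only the monomials $K_{l_1}^2\cdots K_{l_Q}^2$ with $1\le l_1<\dots<l_Q$. They are pointwise nonnegative and have coefficient $(2Q)!/2^Q$. At least $\binom XQ$ of them have value $\alpha^{2Q}$ or more. The moment is therefore at least
$$\frac{(2Q)!}{2^Q}\,\alpha^{2Q}\,\mathbb E\binom XQ\ge\frac{(2Q)!}{2^Q\,Q!}\,\alpha^{2Q}\,\mathbb E(X-Q)_+^Q .$$
Jensen's inequality gives $\mathbb E(X-Q)_+^Q\ge(\mathbb EX/2)^Q$. Finally, $(2Q)!/Q!\ge Q^Q$. ∎

### B.2 Proof of Theorem 3.5

**The upper bound.** The hypotheses give $1\le\ell\le V/16$. Set
$$Q=\Big\lfloor\frac V{16\ell}\Big\rfloor\ge\frac V{32\ell},\qquad J=\lceil48\ell\rceil\le49\ell .$$
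Then $8JQ\le25V$. Since $\beta_N$ is nondecreasing in $N$, it suffices to prove
$$\beta_N^2\le C\delta^2\ell^4N/V\qquad\text{for }N\ge8JQ. \tag{B.1}$$

Choose $T$ and $\mathbf h$ that attain $\beta=\beta_N>0$, and put $\mathbf z=\mathbf B\mathbf h$. Take $\mathcal C$ from Lemma A.2 with $k=s$. For $\mathbf x,\mathbf x'\in\mathcal C$, define
$$\xi_i(\mathbf x)=\frac{(\mathbf B\mathbf x)_i}{z_i}\quad(z_i\neq0),\qquad K(\mathbf x,\mathbf x')=\sum_{i:\,z_i\ne0}|z_i|\,\kappa\big(\xi_i(\mathbf x)-\xi_i(\mathbf x')\big).$$
From now on, $\mathbf x$ and $\mathbf x'$ are independent and uniform on $\mathcal C$.

*Step 1: the moment is small.* For $\mathbf x\ne\mathbf x'$, Proposition 4.3 gives $|K|\le C_1\delta\ell$, and we may assume $C_1\ge2$. For $\mathbf x=\mathbf x'$, we have $K=\|\mathbf z\|_1\le2$. This second case has probability at most $e^{-V/8}\le\delta^{2Q}$. Hence
$$\mathbb EK^{2Q}\le2\,(C_1\delta\ell)^{2Q}. \tag{B.2}$$

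*Step 2: equal weights.* Let $\alpha=\beta/(4N)$. We have
$$\sum_{i\in T}\Big\lfloor\frac{|z_i|}{2\alpha}\Big\rfloor\ge2N-|T|\ge N .$$
So there is a list $i_1,\dots,i_N\in T$ in which each index $i$ appears at most $|z_i|/(2\alpha)$ times. Put
$$K_l(\mathbf x,\mathbf x')=2\alpha\,\kappa\big(\xi_{i_l}(\mathbf x)-\xi_{i_l}(\mathbf x')\big),\qquad K_0=K-\sum_{l=1}^NK_l .$$
Each of these is a nonnegative combination of the kernels $\kappa(\xi_i(\mathbf x)-\xi_i(\mathbf x'))$, so each is positive semidefinite.

*Step 3: many kernels are large.* The maximality of $\mathbf h$ gives $\|\mathbf B_T\mathbf x\|_1\le\beta$ for every $\mathbf x\in\mathcal C$. Therefore
$$\frac1N\sum_{l=1}^N|\xi_{i_l}(\mathbf x)|\le\frac{\|\mathbf B_T\mathbf x\|_1}{2\alpha N}\le2 .$$
By Markov's inequality, the probabilities $\pi_l=\mathbb P(|\xi_{i_l}(\mathbf x)|\le4)$ have sum at least $N/2$.

Divide $[-4,4]$ into $J$ intervals of length at most $1/(6\ell)$. By Cauchy–Schwarz, $\xi_{i_l}(\mathbf x)$ and $\xi_{i_l}(\mathbf x')$ fall in the same interval with probability at least $\pi_l^2/J$. In that event, $K_l\ge\alpha$. The count $X$ of Proposition 4.4 thus satisfies
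$$\mathbb EX\ge\frac1J\sum_{l=1}^N\pi_l^2\ge\frac N{4J}\ge2Q .$$

*Step 4: comparison.* Proposition 4.4 gives
$$\mathbb EK^{2Q}\ge\Big(\frac{Q\beta^2}{256\,JN}\Big)^Q .$$
With (B.2), this yields $\beta^2\le512\,C_1^2\delta^2\ell^2JN/Q$. This proves (B.1), and hence (3.1).

**The examples.** Choose $M$ so large that $C_0\sqrt{V/M}\le\delta/2$.

If $N\le4C_0^2V$, let $\mathbf B$ consist of $\mathbf G_M$ and the extra row $\frac\delta2\mathbf e_1^\top$. Then $\delta_{4s}\le\delta$ and $\beta_N\ge\delta/2$.

If $N>4C_0^2V$, let
$$\mathbf B=\begin{pmatrix}(1-\lambda)\mathbf G_M\\ \lambda\mathbf G_N\end{pmatrix},\qquad\lambda=\min\Big\{1,\ \frac{\delta}{2C_0}\sqrt{N/V}\Big\}.$$
By (A.1), $\delta_{4s}\le\delta$, and the last $N$ rows give $\beta_N\ge\lambda/2$. In both cases, the claimed lower bound follows. ∎

### B.3 Proofs of Corollaries 3.6 and 3.7

*Proof of Corollary 3.6.* By (3.1), we can choose $\delta_0\le0.01$ and $c$ so that
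$$\beta_{3q}(\mathbf A)\le0.01\qquad\text{for all }q\le q_\delta. \tag{B.3}$$
For a unit vector $\mathbf h\in\Sigma_{2s}$ and $|T|\le q_\delta$, we then have $\|\mathbf B_T\mathbf h\|_1\le0.01$ and $\|\mathbf B_{T^c}\mathbf h\|_1\ge0.98$. Lemma A.1(ii) gives the lower bound. The upper bound is Theorem 3.3(iii). ∎

*Proof of Corollary 3.7.* By (B.3), $m>3q$, so the quantile is well defined. Let $\mathbf u\in\Sigma_s$, $\mathbf h=\mathbf x_0-\mathbf u$, $\mathbf r=\mathbf b-\mathbf A\mathbf u$ and $T=\operatorname{supp}\boldsymbol\eta$. Outside $T$, we have $a\mathbf r=\mathbf B\mathbf h$.

At most $2q$ residuals exceed $\theta$ in magnitude. Removing them and $T$ gives
$$P(\mathbf u)\ge\|\mathbf B\mathbf h\|_1-\beta_{3q}\|\mathbf h\|_2\ge0.98\|\mathbf h\|_2.$$
At least $q$ indices outside $T$ have $|r_i|\ge\theta$, so $aq\theta\le0.01\|\mathbf h\|_2$. Hence
$$P(\mathbf u)\le\|\mathbf B\mathbf h\|_1+aq\theta\le1.02\|\mathbf h\|_2 .$$
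This proves (3.2).

The rest follows the contraction argument of [9, 17]. Let $\mathbf g=\mathbf B^\top\operatorname{sign}(\mathbf r)$, and let $\Lambda\supseteq\operatorname{supp}\mathbf h$ have size at most $3s$. Then
$$\langle\mathbf g,\mathbf h\rangle\ge\|\mathbf B\mathbf h\|_1-2\|\mathbf B_T\mathbf h\|_1\ge0.97\|\mathbf h\|_2,\qquad\|\mathbf g_\Lambda\|_2^2\le\|\mathbf B\mathbf g_\Lambda\|_1\le1.01\|\mathbf g_\Lambda\|_2 .$$
Expanding the square and using (3.2), we obtain
$$\|(\mathbf x_0-F(\mathbf u))_\Lambda\|_2^2\le\max_{0.98\le t\le1.02}\big(1-1.94t+1.0201t^2\big)\|\mathbf h\|_2^2\le\tfrac1{12}\|\mathbf h\|_2^2 . \tag{B.4}$$

Now consider (2.1). Put $S=\operatorname{supp}\mathbf x_0$, $\Lambda=S\cup U\cup\operatorname{supp}\mathbf x$ and $e_l=\|\mathbf x_0-\mathbf u^l\|_2$. Since $|S|\le k$, the choice of $U$ gives $\|F(\mathbf x)_{S\setminus U}\|_2\le\|F(\mathbf x)_{U\setminus S}\|_2$. By (B.4),
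$$\|(\mathbf x_0)_{U^c}\|_2\le\|(\mathbf x_0-F(\mathbf x))_{S\setminus U}\|_2+\|(\mathbf x_0-F(\mathbf x))_{U\setminus S}\|_2\le e_0/\sqrt6 .$$
Applying (B.4) to $\mathbf u^l$ gives $e_{l+1}^2\le e_l^2/12+e_0^2/6$. By induction, $e_l^2\le e_0^2/4$ for every $l\ge1$. ∎
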